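# Double-Sparse Coding with Nearly Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In double-sparse coding, each signal is a noisy combination of $k$ out of $m$ unknown atoms, and each atom combines at most $r$ elements of a known basis of $\mathbb R^n$. Nguyen, Wong and Hegde gave the first provable algorithm for this model. It uses $\widetilde O(mr)$ noiseless samples, requires $r=O(\log n)$ and $k\le\sqrt n$, and its guarantee leaves a residual error. We determine the sample complexity of the model up to logarithmic factors. For every $r\ge2$ and every $k\le m/\log^5n$, reaching a small error $\delta$ under noise of variance $\sigma^2$ takes
$$\widetilde\Theta\Big(\frac mk+r+\frac{\sigma^2mr}{k\delta^2}\Big)$$
samples. Our algorithm attains this bound in spectral norm, under a coherence condition that does not depend on $k$. It runs in polynomial time whenever $k\min(k,r)\le m^{1-\gamma}$ for a fixed $\gamma>0$, and whenever $kr^2\le m/\log^7n$. In particular, far fewer samples than atoms can suffice.

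## 1 Introduction

### 1.1 Motivation

Sparse coding asks for a dictionary $D\in\mathbb R^{n\times m}$ in which the observed signals have sparse representations. The double-sparsity model of Rubinstein, Zibulevsky and Elad (2010) takes $D=\Phi A$, where $\Phi$ is a known basis and $A$ has $r$-sparse columns. Such a dictionary has only $mr$ parameters, so it should be learnable from less data.

For unstructured overcomplete dictionaries, Arora, Ge and Moitra (2014) and Arora, Ge, Ma and Moitra (2015) handle code sparsity $k$ up to about $\sqrt n$. Rambhatla, Li and Haupt (2019) give a descent method without bias. Larger $k$ is treated by Ma, Shi and Steurer (2016), Awasthi and Vijayaraghavan (2018), and Novikov and White (2022). These guarantees do not use sparsity of the atoms, and all call for at least order $m$ samples.

Nguyen, Wong and Hegde (2017), henceforth NWH, gave the first guarantees for an efficient double-sparse algorithm. We refer to Theorems 4 and 5 of their arXiv version, which leave three difficulties.

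1. **Sparsity.** Their initialization needs $r=O(\log n)$, $k=O(\sqrt n/\log n)$, and coherence $O(1/(k\log^3n))$. Their appendices allow $r=O(\log^2n)$ at a higher cost, and $r$ up to about $\min(\sqrt n,n/k^2)$ for orthonormal $A$. They ask for an initialization with a weaker restriction on $r$.
2. **Samples.** They use $\widetilde O(mr+\sigma^2mnr/k)$ samples, although every atom has appeared after $\widetilde O(m/k)$.
3. **Accuracy.** Their error bound contains an additive term of order $\sqrt{k/n}$, even without noise.

The closest result with fewer samples than atoms is due to Murray and Tanner (2020), who use $O((m/k)\log^2m)$. Their dictionary is a specially designed random binary matrix with constant $r$. Their data are noiseless, and distinct subsets of the coefficients must have distinct sums.

### 1.2 Our Contributions

We address all three difficulties for worst-case real dictionaries in the NWH model.

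1. We give an algorithm that reaches spectral-norm error $\delta$ from $\widetilde O(m/k+r+\sigma^2mr/(k\delta^2))$ samples. It allows every $r$, every $k\le m/\log^5n$, coherence of order $1/\log^3n$, and noise with as much energy as the signal.
2. We prove that each of the three terms is necessary, even if the codes are revealed.
3. The algorithm is polynomial whenever $k\min(k,r)\le m^{1-\gamma}$. For $k\le m^{1/2-\gamma}$ this places no restriction on $r$, which answers the question of NWH in that range.
4. If $kr^2\le m/\log^7n$, initialization takes time $\widetilde O(n^3/k)$. This range contains that of the main theorem of NWH, and there we reduce both the sample size and the time of their initialization by a factor of $kr$, up to logarithms.

| Reference | Samples | Dictionary | Code sparsity |
|---|---|---|---|
| Arora et al. (2015) | $\widetilde O(mk)$, noiseless | incoherent | $k\lesssim\sqrt n$ |
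| NWH | $\widetilde O(mr+\sigma^2mnr/k)$ | incoherent, $r=O(\log n)$ | $k\lesssim\sqrt n$ |
| Murray and Tanner | $\widetilde O(m/k)$, noiseless | random binary, $r=O(1)$ | $k=\Theta(m)$ |
| This paper, polynomial time | $\widetilde O\big(\frac mk+r+\frac{\sigma^2mr}{k\delta^2}\big)$ | incoherent, any $r$ | $k\min(k,r)\le m^{1-\gamma}$ |
| This paper, unrestricted time | $\widetilde\Theta\big(\frac mk+r+\frac{\sigma^2mr}{k\delta^2}\big)$ | incoherent, any $r\ge2$ | $k\le m/\log^5n$ |

For example, if $r$ is polylogarithmic and $k=m/(r^2\log^7n)$, the whole dictionary is learned in polynomial time from polylogarithmically many noiseless samples.

### 1.3 Techniques

We keep the two-stage plan of NWH: find the supports of the atoms, then descend within those supports.

The initialization generates candidate vectors and tests them. This plan, the enumeration of tuples of samples, and testing through the histogram of inner products all appear in Awasthi and Vijayaraghavan (2018). Tuples sharing an atom were used earlier by Arora, Ge and Moitra (2014), and correlated coordinates by Arora, Bhaskara, Ge and Ma (2014). Our task is to make this plan work when each atom is seen only $\widetilde O(1+kr/m)$ times.

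We guess a few samples that share an atom $a$, together with their coefficients on it. The classical median-of-means estimator then gives $\langle a,v\rangle$ for any fixed $v$. If $r\le k$, we take $v$ to be the coordinate vectors. If $k<r$, we take $v$ to be other samples. The test only certifies that a candidate responds to exactly one atom. This can be done by counting, at a cost logarithmic in the number of candidates.

The descent averages signed projection residuals, as in the ITKrM algorithm of Schnass (2015). The main new estimate shows that, once restricted to the supports, this average concentrates in spectral norm after $\widetilde O(m/k+r)$ samples. Apart from the noise, its fluctuation is proportional to the current error.

### 1.4 Paper Organization

Section 2 gives the model and the main theorems. Sections 3 and 4 describe the two stages, and Section 5 lists what remains open. The appendices prove the lemmas and the lower bound.

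## 2 Setup and Main Results

### 2.1 Notation

The columns of $A$ are $a_i$, their supports are $R_i$, and $A_S$ consists of the columns indexed by $S$. The norm $\|\cdot\|$ is Euclidean or spectral. The vector $v_R$ agrees with $v$ on $R$ and is zero elsewhere. The map $\mathrm{thr}_u$ deletes entries of magnitude at most $u$, and $\mathcal H_r$ keeps the $r$ entries of largest magnitude. Put
$$\theta=k/m,\qquad L=\log^{3/2}n,\qquad p_0=L^7(m/k+r).$$

An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{O(1)}e^{-\Omega(L)}=n^{-\omega(1)}$. We take union bounds over polynomially many such events without comment. Constants in $O(\cdot)$ and $\lesssim$ depend only on the model constants below. We assume that $n$ is large, ignore integer rounding, and count real arithmetic operations.

### 2.2 Model

As in NWH, $\Phi$ is orthonormal, so we may take $\Phi=I$. We observe independent copies of
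$$y=Ax+\varepsilon .$$
Fix constants $\kappa,K\ge1$ and $c_0,\tau_0\in(0,1]$. Let $\nu=c_*/\log^3n$, where $c_*>0$ is a small constant chosen in Appendix B.

- **A1.** $A\in\mathbb R^{n\times m}$ has unit columns, $m\ge n$, and $\|A\|\le\kappa$.
- **A2.** $|\langle a_i,a_j\rangle|\le\nu$ for $i\ne j$.
- **A3.** $|R_i|\le r\le n$, and every nonzero entry has magnitude at least $\tau=\tau_0/\sqrt r$.

These imply that $m\le\kappa^2n$ and that each row has at most $\kappa^2/\tau^2=O(r)$ nonzero entries.

- **B1.** The support $S$ of $x$ is a uniform $k$-subset of $[m]$, where $1\le k\le m/\log^5n$.
- **B2.** $x_i=\xi_i\mathbf 1_{i\in S}$. The $\xi_i$ are independent of each other and of $S$, have mean $0$ and variance $1$, and satisfy $\mathbb Ee^{u\xi_i}\le e^{K^2u^2/2}$ for all $u$.
- **B3.** $|\xi_i|\ge c_0$.
- **B4.** $\varepsilon\sim N(0,\sigma^2I)$ is independent of $x$, and $\sigma^2\le\kappa^2k/m$.

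These are the assumptions of NWH with weaker bounds on $r$, $k$, the coherence and the noise. We take the support size to be exactly $k$. NWH state B2 with pairwise independence, but their concentration arguments use mutual independence, as ours do.

The algorithm knows $m,k,r$ and the constants. The laws of the $\xi_i$ are unknown and need not be identical or symmetric. Write $\mu_i=\mathbb E|\xi_i|\in[c_0,1]$. Recovery is always up to a permutation and sign changes of the columns.

**Theorem 1 (Upper bound).** *Assume A1–A3 and B1–B4. Let $p_0\le p\le n^{O(1)}$ and $T\le n^{O(1)}$. From $5p_0+Tp$ samples, Algorithms 1 and 2 w.h.p. find all the supports $R_i$ and a matrix $\widehat A$ with*
$$\|\widehat A-A\|\le(1-c_0/2)^T+O\Big(\sigma\sqrt{\frac{mrL}{kp}}\Big).$$
*Hence, for $n^{-O(1)}\le\delta\le1/2$, error $\delta$ is reached with $\widetilde O\big(m/k+r+\sigma^2mr/(k\delta^2)\big)$ samples. Algorithm 2 runs in polynomial time. Algorithm 1 runs in time*

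- *(a) $\widetilde O(n^3/k)$, if $kr^2\le m/\log^7n$;*
- *(b) $n^{O(1/\gamma)}$, if $k\min(k,r)\le m^{1-\gamma}$ for a fixed $\gamma\in(0,1)$;*
- *(c) $\exp\big(\widetilde O(1+k\min(k,r)/m)\big)$, in all cases.*

The spectral norm bounds the error of every column, which is the measure used by NWH. The lower bound holds for that weaker measure.

**Theorem 2 (Lower bound).** *Let $m=n$, $2\le r\le n$, $\kappa\ge2$, $\tau_0\le1/2$ and $0<\delta\le\nu/10$. Assume B1–B4, with the $\xi_i$ uniform signs. Suppose that an estimator receives $p$ samples and their codes, and that for every $A$ satisfying A1–A3 it recovers all columns within distance $\delta$ with probability at least $0.9$. Then*
$$p\gtrsim\frac mk+r+\frac{\sigma^2mr}{k\delta^2}.$$

Allowing larger $r$ is what makes overcomplete dictionaries possible. Under A1 and A3, each atom overlaps $O(r^2)$ others. If $m>n$, then $A^\top A$ is singular, so Gershgorin's theorem forces coherence $\Omega(r^{-2})$. Thus the NWH conditions $r=O(\log n)$ and coherence $O(1/\log^3n)$ force $m=n$ for large $n$.

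Our assumptions admit $m=2n$. For example, take a block-diagonal matrix with blocks $[I_r,H_r]$, where $H_r$ is a normalized Hadamard matrix and $r\ge\nu^{-2}$.

## 3 Stage 1: Initialization

We use five independent batches $\mathcal P_1,\dots,\mathcal P_5$ of $p_0$ samples each. The thresholds are
$$\tau_1=c_0\tau/2,\qquad\eta_0=c_1/L,\qquad\eta_1=c_0^2/12,$$
where $c_1$ is chosen in Appendix B. A routine that has too few samples, or that would normalize a zero vector, returns nothing.

**Estimating a column from labels.** The routine $\mathrm{Col}$ receives a batch with labels in $\{0,\pm1\}$. It takes the first $N=\theta p_0/2$ samples with a nonzero label and multiplies each by its label. It splits them into $L$ equal groups and computes the coordinatewise median of the group means. It then applies $\mathrm{thr}_{\tau_1}$ and normalizes.

**Lemma 1.** *With labels $\mathrm{sgn}(x_i)$, the output of $\mathrm{Col}$ w.h.p. has support $R_i$ and lies within $\nu$ of $a_i$.*

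Call a list $\mathcal L$ of unit vectors *complete* if, for each $i$, it contains a vector within $\nu$ of $a_i$ or $-a_i$. We have two constructions.

**Windows.** Let $J(y)=\{l:|y_l|>\tau_1\}$. Let $\widehat{\mathcal N}_l$ be the set of $l'$ such that $l,l'\in J(y)$ for at least $\theta p_0/2$ samples of $\mathcal P_1$. For each $y\in\mathcal P_1$ and $l\in J(y)$, list the normalization of $\mathcal H_r(y_{\widehat{\mathcal N}_l})$.

**Lemma 2.** *If $kr^2\le m/\log^7n$, then w.h.p. this list is complete, has $\widetilde O(mr)$ members, and is computed in time $\widetilde O(mnp_0)$.*

**Seeds.** Put
$$\Lambda=L^5\theta\min(k,r),\qquad g=\lceil\Lambda\rceil,\qquad t=\Big\lceil\frac{6\log n}{\log(eg/\Lambda)}\Big\rceil .$$
A *seed* consists of $t$ groups of $g$ pairs $(y,\lambda)$, where $y\in\mathcal P_1$ and $\lambda\in n^{-2}\mathbb Z\cap[-1/c_0,1/c_0]$. Let $u_1,\dots,u_t$ be the group averages of $\lambda y$, and define
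$$\psi(v)=\operatorname{median}\big(\langle u_1,v\rangle,\dots,\langle u_t,v\rangle\big).$$
For every seed, do the following.

- If $r\le k$, list the normalization of $\mathrm{thr}_{\tau_1}(\psi(e_1),\dots,\psi(e_n))$.
- If $k<r$, list the output of $\mathrm{Col}$ on $\mathcal P_2$ with labels $\mathrm{sgn}\,\mathrm{thr}_{c_0/2}(\psi(y))$.

**Lemma 3.** *This list is complete w.h.p. Its size and computation time are $n^{O(tg)}$, and $\log|\mathcal L|=o(\theta p_0)$.*

> **Algorithm 1 (Generate and count).**
> 1. Build $\mathcal L$ from windows if $kr^2\le m/\log^7n$, and from seeds otherwise.
> 2. Accept $z\in\mathcal L$ if, in $\mathcal P_3$, the event $|\langle z,y\rangle|>\eta_0$ has frequency at most $5\theta/4$ and the event $|\langle z,y\rangle|>c_0/2$ has frequency at least $3\theta/4$.
> 3. Scan the accepted vectors. Keep $z$ unless, for some $z'$ already kept, the event $\min(|\langle z,y\rangle|,|\langle z',y\rangle|)>\eta_1$ has frequency at least $\theta/2$ in $\mathcal P_3$. Let $W$ have the kept vectors as columns, and put $\mathrm{enc}(y)=\mathrm{sgn}\,\mathrm{thr}_{\eta_1}(W^\top y)$.
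> 4. For each $i$, run $\mathrm{Col}$ on $\mathcal P_4$ with labels $\mathrm{enc}(y)_i$. Let $\widehat R_i$ be the support of the output, and let $\bar s_i$ be the mean of the $N$ labels used.
> 5. Let column $i$ of $B^0$ be the normalization of $\sum(\mathrm{enc}(y)_i-\bar s_i)\,y_{\widehat R_i}$, summed over $y\in\mathcal P_5$ with $\mathrm{enc}(y)_i\ne0$.

**Lemma 4.** *Let $\mathcal L$ be complete and independent of $\mathcal P_3$, with $\log|\mathcal L|=o(\theta p_0)$. Then w.h.p. $W$ has $m$ columns and, after a signed permutation of the atoms, a fresh sample satisfies $\mathrm{enc}(y)=\mathrm{sgn}(x)$ w.h.p.*

Throughout the rest of the paper, put $d=L+\theta r$.

**Theorem 3.** *W.h.p., Algorithm 1 runs within the time bounds of Theorem 1, its encoder is as in Lemma 4, and for all $i$*
$$\widehat R_i=R_i,\qquad|\bar s_i-\mathbb E\,\mathrm{sgn}\,\xi_i|\le d^{-1/2},\qquad\|B^0-A\|\lesssim\log^{-3}n .$$

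*Proof.* Lemmas 2–4 give the encoder, so w.h.p. all labels in $\mathcal P_4$ and $\mathcal P_5$ are correct. Lemma 1 gives the supports. By Hoeffding's inequality, the error of $\bar s_i$ is w.h.p. at most $\sqrt{L/N}\le d^{-1/2}$.

Divide the sums in step 5 by $\theta p_0$. With correct labels, the resulting matrix has expectation $A\,\mathrm{diag}(\mu_i)$. The case $B=0$ of Lemma 6 below shows that it is within $O(L^{-2})$ of this expectation in spectral norm. Its column norms are therefore $\mu_i+O(L^{-2})$. Since $\mu_i\ge c_0$, normalizing gives $\|B^0-A\|\lesssim L^{-2}$.

In case (a), $p_0=\widetilde O(m/k)$ and the candidates are $r$-sparse. Step 2 costs $\widetilde O(mr^2p_0)$. An accepted vector exceeds $\eta_1$ on only $\widetilde O(1)$ samples, so step 3 costs $\widetilde O(m^2r)$. These and the other steps all cost $\widetilde O(mnp_0)=\widetilde O(n^3/k)$.

With seeds, the time is $n^{O(tg)}$. In case (b), $g=1$ and $t=O(1/\gamma)$. In general $t=O(\log n)$ and $g\le1+\Lambda$, which gives (c). ∎

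## 4 Stage 2: Descent

Fix the encoder, supports and offsets $\bar s_i$ given by Theorem 3. Call $B$ *admissible* if its columns $b_i$ are unit vectors supported in $R_i$ and $\|B-A\|\le1/4$.

Let $P_S$ be the orthogonal projector onto the span of $B_S$, and let $Q_S=I-P_S$. Let $\Pi_i$ be the orthogonal projector onto
$$V_i=\{v:\operatorname{supp}v\subseteq R_i,\ v\perp b_i\}.$$

We also use preconditioners $M_i$. If $\theta^2rL\le1$, put $M_i=\Pi_i$. This covers cases (a) and (b) of Theorem 1, because $\theta^2r\le\theta\min(k,r)$. Otherwise, simulate $rL^2$ independent uniform $k$-sets $S$ containing $i$, and let $M_i$ be the pseudoinverse of the average of $\Pi_iQ_S\Pi_i$. The simulation uses no data. In both cases $M_i=\Pi_iM_i\Pi_i$.

> **Algorithm 2 (Residual descent on the supports).** Start from $B=B^0$ and repeat $T$ times.
> 1. Compute the $M_i$ and draw $p$ fresh samples.
> 2. For each sample, put $S=\operatorname{supp}\mathrm{enc}(y)$ and form
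> $$Z=\sum_{i\in S}(\mathrm{enc}(y)_i-\bar s_i)\,(M_iQ_Sy)\,e_i^\top .$$
> 3. Let $\Delta$ be the sum of these matrices divided by $\theta p$. Replace $B$ by $B+\Delta$ and normalize its columns.

W.h.p. the encoder is correct on every sample used. We therefore analyze $Z$ and $\Delta$ with $\mathrm{sgn}(x)$ in place of $\mathrm{enc}(y)$. Expectations are over the fresh samples. Write
$$F=A-B,\qquad f_i=a_i-b_i,\qquad\zeta=\sigma\sqrt{rL/(\theta p)} .$$
By B4, $\zeta\le\kappa L^{-3}$ whenever $p\ge p_0$.

**Lemma 5 (Expected update).** *Let $B$ be admissible. W.h.p. over the simulation,*
$$\|M_i\|\le2,\qquad\|M_i-\Pi_i\|\lesssim\theta+r^{-1/2}\quad\text{for all }i,\tag{1}$$
*and $\|\mathbb E\Delta-F\,\mathrm{diag}(\mu_i)\|\lesssim\|F\|^2+L^{-1/2}\|F\|$.*

**Lemma 6 (Concentration).** *Let $p_0\le p\le n^{O(1)}$. Suppose either that $B$ is admissible and (1) holds, or that $B=0$ and $M_i=\Pi_i$. Then w.h.p.*
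$$\|\Delta-\mathbb E\Delta\|\lesssim L^{-2}\|F\|+\zeta .$$

When $B=0$, we have $Q_S=I$ and $\Pi_iy=y_{R_i}$. This is the case used for step 5 of Algorithm 1.

**Theorem 4.** *There is a constant $c_2\in(0,1/4]$ with the following property. If $B^0$ is admissible, $\|B^0-A\|\le c_2$, and $p,T$ are as in Theorem 1, then w.h.p. the iterates satisfy*
$$\|B^s-A\|\le(1-c_0/2)^s\|B^0-A\|+O(\zeta)\qquad\text{for all }s\le T.$$

*Proof.* Consider a step from an admissible $B$ with $\|F\|\le c_2$. Since $\mu_i\in[c_0,1]$, Lemmas 5 and 6 give
$$\|A-B-\Delta\|\le(1-c_0)\|F\|+O\big(\|F\|^2+L^{-1/2}\|F\|+\zeta\big),\qquad\|\Delta\|\lesssim\|F\|+\zeta .$$
Column $\Delta_i$ lies in $V_i$, so $\|b_i+\Delta_i\|^2=1+\|\Delta_i\|^2$. Normalization therefore changes the matrix by at most $\frac12\|B+\Delta\|\,\|\Delta\|^2\lesssim\|F\|^2+\zeta$.

For small $c_2$, the new error is at most $(1-c_0/2)\|F\|+O(\zeta)$. This is at most $c_2$, because $\zeta=o(1)$. The new iterate is thus admissible, and induction completes the proof. ∎

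Theorems 3 and 4 prove Theorem 1. To reach error $\delta$, take $T=O(\log(1/\delta))$ and $p=p_0+O(L\sigma^2mr/(k\delta^2))$.

## 5 Conclusion

We have determined the sample complexity of double-sparse coding up to logarithmic factors, and attained it in polynomial time when $k\min(k,r)\le m^{1-\gamma}$ or $kr^2\le m/\log^7n$.

Outside these ranges we prove only the time bound in Theorem 1(c), and we do not know whether superpolynomial time is necessary. We retain from NWH the lower bound on nonzero entries and the orthonormality of $\Phi$. The results are asymptotic, the logarithmic factors are not optimized, and we report no experiments.

## Appendix A: Auxiliary Lemmas

We use the scalar Hoeffding and Bernstein inequalities, and the following two results of Tropp (2012, Corollary 5.2 and Theorem 1.6).

*Matrix Chernoff.* Let $X_j$ be independent positive semidefinite $n_1\times n_1$ matrices with $\|X_j\|\le R$. If $u\ge6\|\sum\mathbb EX_j\|$, then $\mathbb P(\|\sum X_j\|\ge u)\le n_12^{-u/R}$.

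*Matrix Bernstein.* Let $X_j$ be independent centered $n_1\times n_2$ matrices with $\|X_j\|\le R$. If $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$ are at most $V$, then
$$\mathbb P\Big(\Big\|\sum X_j\Big\|\ge u\Big)\le(n_1+n_2)\exp\Big(-\frac{u^2}{2V+2Ru/3}\Big).$$
In our dimensions, the sum is therefore $O(\sqrt{VL}+RL)$ w.h.p.

Three elementary facts are used repeatedly.

**(F1)** Suppose that each of $t$ independent variables leaves a given interval with probability at most $q$. Then their median leaves it with probability at most $(4q)^{t/2}$. This is a union bound over subsets of size $\lceil t/2\rceil$.

**(F2)** Suppose that each coordinate lies in the support of at most $d'$ of the vectors $v_i$. By Cauchy–Schwarz, $\|\sum v_i\|^2\le d'\sum\|v_i\|^2$. Hence the matrix with columns $v_i$ has norm at most $\sqrt{d'}\max\|v_i\|$.

**(F3)** Given $i\in S$, the vector $w=y-x_ia_i$ is centered, is independent of $x_i$, and has covariance at most $\theta AA^\top+\sigma^2I\preceq2\kappa^2\theta I$. The same holds if we also condition on $j\notin S$, since $(k-1)/(m-2)\le\theta$.

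**Lemma 7.** *Each of the following holds w.h.p.*

*(a) For fixed positive semidefinite $X_1,\dots,X_m$ of dimension at most $m$,*
$$\Big\|\sum_{j\in S}X_j\Big\|\le6\theta\Big\|\sum_jX_j\Big\|+L\max_j\|X_j\|.$$

*(b) For a fixed unit vector $z$ and index $i$, with $\beta=A^\top z$,*
$$|\langle z,y\rangle-\beta_ix_i|\le C_1\Big(\sqrt{\theta L}+L\max_{j\ne i}|\beta_j|\Big),$$
*where $C_1\ge1$ depends only on $K$ and $\kappa$.*

*(c) The smallest singular value of $A_S$ is at least $3/4$.*

*Proof.* We may let $S$ contain each index independently with probability $\theta$. Indeed, $k$ is then a mode of $|S|$, so conditioning on $|S|=k$ multiplies failure probabilities by at most $m+1$.

Part (a) is now the matrix Chernoff bound.

For (b), condition on $S$. The quantity inside the absolute value is sub-Gaussian with variance proxy $K^2\sum_{j\in S\setminus\{i\}}\beta_j^2+\sigma^2$. By (a), this proxy is w.h.p. $O(\theta+L\max_{j\ne i}\beta_j^2)$. Apply the sub-Gaussian tail bound at $\sqrt L$ times its square root.

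For (c) we use a standard decoupling argument, as in Tropp (2008). Let $\Gamma=A^\top A-I$, which has zero diagonal and norm at most $\kappa^2$. Fix $J\subseteq[m]$. The sets $S_1=S\cap J$ and $S_2=S\setminus J$ are independent. By (a), w.h.p. every column of $\Gamma_{S_1,[m]}$ has squared norm $O(\theta+L\nu^2)$. Condition on $S_1$ and apply (a) to the outer products of these columns. This gives, w.h.p.,
$$\|\Gamma_{S_1,S_2}\|^2\lesssim\theta+L(\theta+L\nu^2)\lesssim L^{-2}.$$
Now choose $J$ uniformly. By Markov's inequality, w.h.p. over $S$ this bound holds for all but a $1/n$ fraction of the sets $J$. After padding with zeros, $\Gamma_{S,S}=4\mathbb E_J\Gamma_{S_1,S_2}$. Thus $\|\Gamma_{S,S}\|\lesssim1/L+1/n$, which proves (c). ∎

## Appendix B: Analysis of Initialization Algorithm

Set $c_1=c_0^3/(48C_1)$ and $c_*=c_1/(4C_1)$. By B1, $\sqrt{\theta L}=o(1/L)$. Lemma 7(b) therefore has two consequences for a fixed unit vector $z$, with $\beta=A^\top z$:
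$$\max_{j\ne i}|\beta_j|\le2\nu\quad\Longrightarrow\quad|\langle z,y\rangle-\beta_ix_i|\le\eta_0\ \text{ w.h.p.},\tag{2}$$
$$\max_{j\ne i}|\beta_j|\le2\eta_0/c_0\quad\Longrightarrow\quad|\langle z,y\rangle-\beta_ix_i|<\eta_1\ \text{ w.h.p.}\tag{3}$$

Regard each batch as the start of an infinite sequence of samples. The successive samples that use atom $i$ are independent, each with the law conditioned on $i\in S$. W.h.p., the first $N$ of them lie within the batch.

### B.1 Proof of Lemma 1

Given $i\in S$, the variable $\mathrm{sgn}(x_i)y_l$ has mean $\mu_iA_{li}$. By (F3), its variance is at most $A_{li}^2+2\kappa^2\theta$. Each group has $N/L=L^6(1+\theta r)/2$ members. Chebyshev's inequality and (F1) with $q=1/16$ show that w.h.p. the median in every coordinate $l$ has error
$$O\big(L^{-3}(|A_{li}|+r^{-1/2})\big).$$
By A3, thresholding retains exactly $R_i$. The resulting vector is within $O(L^{-3})$ of $\mu_ia_i$, so its normalization is within $O(L^{-3})\le\nu$ of $a_i$. ∎

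### B.2 Proof of Lemma 2

Let $\mathcal N_l$ be the union of the sets $R_i$ that contain $l$. Then $|\mathcal N_l|=O(r^2)$. Since $\sigma^2L=o(\tau_1^2)$, w.h.p. $J(y)\subseteq\bigcup_{i\in S}R_i$.

We first show that $\widehat{\mathcal N}_l=\mathcal N_l$ w.h.p. If $l,l'\in R_i$ for some $i$, then (F3) and Chebyshev's inequality give
$$\mathbb P(l,l'\in J(y))\ge\theta(1-O(\theta r))=(1-o(1))\theta .$$
If no $R_i$ contains both, then two distinct active atoms are needed to cover them. Each row has $O(r)$ nonzero entries, so
$$\mathbb P(l,l'\in J(y))\le O(r^2\theta^2)+n^{-\omega(1)}=o(\theta).$$
As $\theta p_0\ge L^7$, Bernstein's inequality separates the two cases w.h.p.

Now fix $i$ and $l\in R_i$. Given $i\in S$, we have
$$y_{\mathcal N_l}=x_ia_i+w_{\mathcal N_l},\qquad\mathbb E\|w_{\mathcal N_l}\|^2\lesssim\theta r^2=o(\nu^2).$$
With conditional probability $1-o(1)$, both $l\in J(y)$ and $\|w_{\mathcal N_l}\|\le c_0\nu/4$. So w.h.p. some sample of $\mathcal P_1$ uses atom $i$ and has both properties.

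Since $\mathcal H_r$ gives a best $r$-sparse approximation, this sample satisfies $\|\mathcal H_r(y_{\mathcal N_l})-x_ia_i\|\le2\|w_{\mathcal N_l}\|\le c_0\nu/2$. The normalized vector is within $\nu$ of $\mathrm{sgn}(x_i)a_i$.

Finally, $|J(y)|\le kr$, so $|\mathcal L|\le krp_0=\widetilde O(mr)$. The counts cost $O(n^2p_0)$ and each candidate costs $\widetilde O(r^2)$. Since $r^2\le m$ and $r\le p_0$, the total is $\widetilde O(mnp_0)$. ∎

### B.3 Proof of Lemma 3

We have $p_0\le n^2$, so there are $n^{O(tg)}$ seeds, each processed in polynomial time. Also $t=O(\log n)$ and $g\le L^5(1+\theta r)$, whereas $\theta p_0=L^7(1+\theta r)$. Thus $tg\log n$ and $Ltg$ are both $o(\theta p_0)$.

Fix $i$. Arrange the first $Ltg\le N$ samples that use atom $i$ into $L$ independent seeds. Pair each sample with the multiplier $\lambda$ obtained by rounding $1/x_i$ toward zero on the grid. Then
$$\lambda y-a_i=(\lambda x_i-1)a_i+\lambda w,\qquad|\lambda x_i-1|\le n^{-2}|x_i| .$$
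By (F3), every group average $u_j$ and every fixed $v$ satisfy
$$\mathbb E\langle u_j-a_i,v\rangle^2\le\Big(n^{-4}+\frac{2\kappa^2\theta}{c_0^2g}\Big)\|v\|^2\lesssim\frac\theta g\|v\|^2.\tag{4}$$

*Case $r\le k$.* Call a seed successful if $|\psi(e_l)-A_{li}|\le\nu/(2\sqrt r)$ for all $l$. Thresholding then retains exactly $R_i$, and the normalized vector is within $\nu$ of $a_i$. By (4), one group misses this tolerance at one $e_l$ with probability
$$q\lesssim\frac{\theta r}{g\nu^2}\lesssim\frac{\Lambda}{gL}.$$

*Case $k<r$.* W.h.p., the batch $\mathcal P_2$ has three properties:

- every sample satisfies $\|y\|^2\lesssim kL$, by B2 and B4;
- every sample satisfies $|\langle a_i,y\rangle-x_i|\le\eta_0$, by (2);
- $\mathrm{Col}$ succeeds on it with the true labels, by Lemma 1.

Condition on such a batch, which is independent of the seeds. Call a seed successful if $|\psi(y)-\langle a_i,y\rangle|\le c_0/4$ for all $y\in\mathcal P_2$. A successful seed produces the true labels, and hence a candidate within $\nu$ of $a_i$. By (4), one group misses this tolerance at one $y$ with probability
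$$q\lesssim\frac{\theta kL}{g}\le\frac{\Lambda}{gL}.$$

In both cases $4q\le\Lambda/(eg)$, and at most $n^2$ vectors are involved. By (F1), a seed fails with probability at most $n^2(\Lambda/(eg))^{t/2}\le1/n$. All $L$ seeds fail with probability at most $n^{-L}$. ∎

### B.4 Proof of Lemma 4

Condition on $\mathcal L$. Steps 2 and 3 examine $O(|\mathcal L|^2)$ possible events. By Bernstein's inequality, the probability $\pi$ and frequency $\hat\pi$ of each satisfy
$$|\hat\pi-\pi|\le(\pi+\theta)/20\tag{5}$$
except with probability $2e^{-\Omega(\theta p_0)}$. Since $\log|\mathcal L|=o(\theta p_0)$, w.h.p. (5) holds for all of them. Write $\pi_z(u)=\mathbb P(|\langle z,y\rangle|>u)$.

*Vectors near atoms are accepted.* If $z$ is within $\nu$ of $\pm a_i$, then $|\beta_i|\ge1-\nu$ and (2) applies. Both $\pi_z(\eta_0)$ and $\pi_z(c_0/2)$ equal $\theta\pm n^{-\omega(1)}$. By (5), $z$ is accepted.

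*Every accepted vector detects one atom.* For an accepted $z$, (5) gives
$$\pi_z(\eta_0)<1.4\,\theta,\qquad\pi_z(c_0/2)\ge2\theta/3 .$$
Suppose that $|\beta_i|$ and $|\beta_j|$ both exceed $2\eta_0/c_0$ for some $i\ne j$. Given $i\in S$ and $j\notin S$, (F3) shows that $|\langle z,y\rangle|>\eta_0$ with probability at least $1-2\kappa^2\theta/\eta_0^2=1-o(1)$. The same holds with $i$ and $j$ exchanged. These two conditioning events are disjoint, and each has probability at least $\theta(1-\theta)$. Hence $\pi_z(\eta_0)\ge(2-o(1))\theta$, a contradiction.

So (3) applies to an index $i$ that maximizes $|\beta_i|$. Since $\eta_1\le c_0/4$,
$$2\theta/3\le\mathbb P(|\beta_ix_i|\ge c_0/4)+n^{-\omega(1)}\le16\theta\beta_i^2/c_0^2+n^{-\omega(1)} .$$
Thus $|\beta_i|\ge c_0/6$, and $|\beta_ix_i|\ge2\eta_1$ whenever $i\in S$. By (3), a fresh sample satisfies
$$\mathrm{sgn}\,\mathrm{thr}_{\eta_1}\langle z,y\rangle=\mathrm{sgn}(\beta_i)\,\mathrm{sgn}(x_i)\quad\text{w.h.p.}$$

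*Duplicates are removed.* If $z$ and $z'$ detect the same atom, the event in step 3 has probability $\theta\pm n^{-\omega(1)}$. Otherwise it has probability at most $\theta^2+n^{-\omega(1)}$. By (5), exactly one vector is kept for each atom. Relabeling the atoms and changing their signs preserves the model assumptions and gives the claim. ∎

## Appendix C: Analysis of Descent Algorithm

*Proof of Lemma 5.* By Lemma 7(c) and admissibility, w.h.p. the smallest singular value of $B_S$ is at least $1/2$. In that case $P_S\preceq4B_SB_S^\top$. Every $v\in V_i$ is orthogonal to $b_i$, so
$$\mathbb E[v^\top P_Sv\mid i\in S]\le4\theta\|B^\top v\|^2+n^{-\omega(1)}\|v\|^2\lesssim\theta\|v\|^2\qquad(v\in V_i).\tag{6}$$
Hence $G_i=\Pi_i\,\mathbb E[Q_S\mid i\in S]\,\Pi_i$ satisfies $\|G_i-\Pi_i\|\lesssim\theta$.

We next check (1) and
$$\|M_iG_i-\Pi_i\|\lesssim(rL)^{-1/2}.\tag{7}$$
If $\theta^2rL\le1$, both are immediate. Otherwise, matrix Bernstein shows that the simulated average $\widehat G_i$ is w.h.p. within $O((rL)^{-1/2})$ of $G_i$. It is then within $O(\theta+(rL)^{-1/2})=o(1)$ of $\Pi_i$, so it is invertible on $V_i$ and (1) holds. The identity $M_iG_i-\Pi_i=M_i(G_i-\widehat G_i)$ gives (7).

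Put $\phi_i=\mathrm{sgn}(\xi_i)-\bar s_i$. Then $\mathbb E\phi_i\xi_i=\mu_i$, while $\mathbb E\phi_i\xi_j=0$ for $j\ne i$ and $\mathbb E\phi_i\varepsilon=0$. If $i\in S$, then $Q_Sb_i=0$, so $Q_Sa_i=Q_S\Pi_ia_i$. Therefore
$$\mathbb E\Delta_i=\mu_iM_iG_ia_i=\mu_i\Pi_ia_i+\mu_i(M_iG_i-\Pi_i)f_i .$$

Since $a_i$ and $b_i$ are unit vectors, $\Pi_ia_i=f_i+\frac12\|f_i\|^2b_i$. The vectors $\frac12\mu_i\|f_i\|^2b_i$ form a matrix of norm at most $\|B\|\,\|F\|^2$.

The vector $\mu_i(M_iG_i-\Pi_i)f_i$ is supported in $R_i$, and by (7) its norm is $O(\|F\|/\sqrt{rL})$. By (F2) with $d'=O(r)$, these vectors form a matrix of norm $O(L^{-1/2}\|F\|)$. ∎

## Appendix D: Sample Complexity

### D.1 Proof of Lemma 6

Keep the notation $\phi_i$ from Appendix C, so that $|\phi_i|\le2$ and $|\mathbb E\phi_i|\le d^{-1/2}$. Put
$$\rho=Q_Sy=Q_S(Fx+\varepsilon),\qquad h^2=d\|F\|^2+\sigma^2r .$$
Then $Z=\sum_{i\in S}\phi_i(M_i\rho)e_i^\top$. Inequality (6) holds trivially when $B=0$.

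**Good supports.** Call $S$ *good* if

1. $P_S\preceq4B_SB_S^\top$;
2. each coordinate lies in $O(d)$ of the sets $R_i$ with $i\in S$;
3. $\|\Pi_iF_S\|_F^2\lesssim d\|F\|^2$ and $\|\Pi_iB_S\|_F^2\lesssim d$ for all $i$.

The support is good w.h.p. Property 1 was shown in Appendix C, and is trivial for $B=0$. Properties 2 and 3 follow from the scalar case of Lemma 7(a). For property 3, note that $\sum_j\|\Pi_if_j\|^2\le r\|F\|^2$ and that each term is at most $\|F\|^2$. The same bounds hold with $B$ in place of $F$.

For good $S$, we have $\|\Pi_iP_S\|_F^2\le4\|\Pi_iB_S\|_F^2\lesssim d$. Hence
$$\|\Pi_iQ_SF_S\|_F\le\|\Pi_iF_S\|_F+\|\Pi_iP_S\|_F\|F\|\lesssim\sqrt d\,\|F\|,\tag{8}$$
$$\mathbb E\big[\|\Pi_i\rho\|^2\mid S\big]\le\|\Pi_iQ_SF_S\|_F^2+\sigma^2r\lesssim h^2.\tag{9}$$

**Norm.** Given $S$, each coordinate of $\Pi_i\rho$ is a linear form in independent sub-Gaussian variables. It is therefore w.h.p. at most $O(\sqrt L)$ times its conditional standard deviation. By (9), $\|\Pi_i\rho\|\lesssim\sqrt L\,h$ for all $i$. Property 2 and (F2) now give
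$$\|Z\|\lesssim\sqrt{dL}\,h\quad\text{w.h.p.}\tag{10}$$

**First variance.** Fix a unit vector $v\in\mathbb R^m$ and a good $S$. Let $\phi_i^\circ=\phi_i-\mathbb E\phi_i$. With all indices ranging over $S$,
$$Zv=\sum_iv_i(\mathbb E\phi_i)M_i\rho+\sum_iv_i\phi_i^\circ\xi_iM_iQ_Sf_i+\sum_{i\ne j}v_i\phi_i^\circ\xi_jM_iQ_Sf_j+\sum_iv_i\phi_i^\circ M_iQ_S\varepsilon .$$
We bound the conditional second moment of each sum.

- The first is $O(h^2\|v_S\|^2)$, by (F2), (9) and $|\mathbb E\phi_i|^2\le1/d$.
- The second is $O(d\|F\|^2\|v_S\|^2)$, by (F2).
- In the third, $\phi_i^\circ\xi_j$ and $\phi_{i'}^\circ\xi_{j'}$ are orthogonal unless $\{i,j\}=\{i',j'\}$. Its second moment is thus $O(\sum_iv_i^2\|\Pi_iQ_SF_S\|_F^2)$, which is $O(d\|F\|^2\|v_S\|^2)$ by (8).
- The terms of the fourth are orthogonal, so it contributes $O(\sigma^2r\|v_S\|^2)$.

Since $\mathbb E\|v_S\|^2=\theta$,
$$\|\mathbb E[Z^\top Z\,\mathbf 1_{S\text{ good}}]\|\lesssim\theta h^2.\tag{11}$$

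**Second variance.** Fix a unit vector $u\in\mathbb R^n$ and put $u_i=M_i^\top u\in V_i$. Row sparsity gives $\sum_i\|u_i\|^2\le4\sum_i\|u_{R_i}\|^2\lesssim r$. We have $\|Z^\top u\|^2\le4\sum_{i\in S}\langle u_i,\rho\rangle^2$, and
$$\mathbb E[\langle u_i,\rho\rangle^2\mid S]\le2\|F_S^\top u_i\|^2+2\|F\|^2\,u_i^\top P_Su_i+\sigma^2\|u_i\|^2 .$$
Average over $S$ given $i\in S$, and use (6). The result is
$$O\big(\langle f_i,u_i\rangle^2+(\theta\|F\|^2+\sigma^2)\|u_i\|^2\big).$$
Multiplying by $\theta$ and summing over $i$,
$$\mathbb E\|Z^\top u\|^2\lesssim\theta\sum_i\langle M_if_i,u\rangle^2+\theta h^2 .$$

To bound the remaining sum, write
$$M_if_i=f_i-\langle b_i,f_i\rangle b_i+(M_i-\Pi_i)f_i .$$
As $i$ varies, the first two terms form matrices of norm $O(\|F\|)$. By (1) and (F2), the third forms a matrix of squared norm $O(r(\theta^2+1/r)\|F\|^2)=O(d\|F\|^2)$. Therefore
$$\|\mathbb EZZ^\top\|\lesssim\theta h^2.\tag{12}$$

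**Conclusion.** Let $Z'$ equal $Z$ when $S$ is good and (10) holds, and zero otherwise. W.h.p., $Z'=Z$ on all $p$ samples. Since $\mathbb E\|Z\|_F^2\le n^{O(1)}h^2$, Cauchy–Schwarz gives $\|\mathbb EZ-\mathbb EZ'\|\le n^{-\omega(1)}h$.

Apply matrix Bernstein to the copies of $Z'-\mathbb EZ'$, using (10)–(12). Because $\theta p\ge L^6d$, w.h.p.
$$\|\Delta-\mathbb E\Delta\|\lesssim h\sqrt{\frac L{\theta p}}+\frac{h\sqrt d\,L^{3/2}}{\theta p}\lesssim h\sqrt{\frac L{\theta p}}\le L^{-2}\|F\|+\zeta .\qquad∎$$

### D.2 Proof of Theorem 2

Revealing the codes to the estimator is a device also used by Jung, Eldar and Görtz (2015) for unstructured dictionaries.

**The prior.** Let $2s$ be the largest power of two not exceeding $r$, so that $s>r/4$. Let $H=[H_1,H_2]$ be a normalized Hadamard matrix of order $2s$, split into two sets of $s$ columns. Let $U$ have independent columns $u_1,\dots,u_s$, uniform on the unit sphere of $\mathbb R^s$. With $\alpha=10\delta\le\nu$, put
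$$A(U)=\mathrm{diag}\Big(\big[\sqrt{1-\alpha^2}\,H_1+\alpha H_2U,\ H_2\big],\ I_{n-2s}\Big).$$
Its columns are $r$-sparse unit vectors, and its coherence is at most $\alpha$.

An $s\times s$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has norm $O(\sqrt s)$ with probability $0.99$ (Vershynin 2018, Theorem 4.6.1). Applied to $\sqrt s\,U^\top$, this gives $\|U\|\le C_2$ with probability $0.99$, for an absolute constant $C_2$. The spherical tail bound $\mathbb P(|\langle u_i,v\rangle|>a)\le2e^{-sa^2/2}$, valid for $\|v\|\le1$, shows that w.h.p. all entries of $H_2U$ have magnitude at most $\sqrt{L/s}$.

On these two events, $\|A(U)\|\le2$ and all nonzero entries have magnitude at least $1/(2\sqrt r)$. So A1–A3 hold with probability at least $0.98$.

Each column of $A(U)$ is within $2\alpha$ of the corresponding column of the known orthogonal matrix $\mathrm{diag}(H,I)$. The permutation and signs of a successful estimate can therefore be read from the estimate itself. Applying $\alpha^{-1}H_2^\top$ to the first $2s$ coordinates of its first $s$ columns gives estimates $\hat u_i$. The event
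$$\mathcal E=\{\|U\|\le C_2\ \text{ and }\ \|\hat u_i-u_i\|\le1/10\text{ for all }i\}$$
has probability at least $0.88$.

A fixed ball of radius $1/10$ meets the sphere in a cap of angular radius $\varphi<\pi/2$ with $\sin\varphi\le1/10$. The measure of this cap is at most
$$\tfrac12\sin^{s-1}\varphi\le2^{-s}.\tag{13}$$

**The term $m/k$.** If no sample uses atom $1$, then $\hat u_1$ is independent of $u_1$. By (13), $0.88\le\theta p+1/2$. Hence $p\gtrsim m/k$.

**The term $r$.** Suppose that $p\le s/(2C_2^2)$. Let $X_1\in\mathbb R^{s\times p}$ be the first $s$ rows of the code matrix. Let $P$ be the orthogonal projector onto the column space of $UX_1$, and put $U'=(2P-I)U$. Then $U'X_1=UX_1$, so $A(U)$ and $A(U')$ produce the same data from the same codes and noise.

Given the codes, $U'$ has the same law as $U$. To see this, let $O$ be an independent Haar orthogonal matrix. Replacing $U$ by $OU$ preserves its law and replaces $U'$ by $O(2P-I)U$. Given $U$, the matrix $O(2P-I)$ is again Haar, so $O(2P-I)U$ has the law of $OU$.

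If $\|U\|\le C_2$, then
$$\|U-U'\|_F^2=4\big(s-\|PU\|_F^2\big)\ge4(s-pC_2^2)\ge2s .$$
Some pair of corresponding columns is then at distance at least $\sqrt2$. So the event $\mathcal E$ for $U$ and the event $\mathcal E$ for $U'$ are disjoint. They have equal probability, which contradicts $\mathbb P(\mathcal E)\ge0.88$. Hence $p\gtrsim r$.

**The noise term.** Let $\sigma>0$, and let $\mathbb P$ be the joint law of $U$, the codes and the samples. Let $\mathbb Q$ be the same law, except that the samples are generated with $0$ in place of $u_1$. The formula for Gaussian relative entropy gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac{\alpha^2\theta p}{2\sigma^2}.$$

Under $\mathbb Q$, the estimate $\hat u_1$ is independent of $u_1$. By (13), the event $\|\hat u_1-u_1\|\le1/10$ has $\mathbb Q$-probability at most $2^{-s}$, while its $\mathbb P$-probability is at least $0.88$. The binary entropy of $0.88$ is less than $0.37$ nats, so the data-processing inequality yields
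$$\frac{\alpha^2\theta p}{2\sigma^2}\ge0.88\,s\log2-0.37\ge\frac s5 .$$
Thus $p\gtrsim\sigma^2mr/(k\delta^2)$. The three bounds together prove the theorem. ∎

The identity block plays no role in this argument. It can be replaced by any fixed dictionary satisfying A1–A3 on the remaining coordinates, so the lower bound extends to those overcomplete instances.
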